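# Boosted Instrument Learning with Sharp Black-Box Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric instrumental variable (IV) regression when the instruments are learned by a black-box regression oracle that is only known to work on Gaussian process prior draws. Wang, Zhou and Zhu proved nearly minimax quasi-posterior contraction in this setting, provided the first-stage sample is polynomially larger than the second. We give a new instrument learner, and determine how the best attainable rate depends on the oracle's error, its failure probability, and the number of rounds in which it is called. Under a subset of the earlier hypotheses, we obtain the minimax $L_2$ rate without logarithmic factors. For least squares oracles, including neural networks, we obtain it with equal sample sizes, even when the oracle converges polynomially more slowly than the optimal reduced-form rate. Lower bounds show that every term in our rate is necessary.

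## 1 Introduction

Instruments make it possible to learn a causal effect from confounded data. Given a treatment $x$, an outcome $y$ and an instrument $z$, nonparametric IV regression (NPIV) seeks the function $f_0$ that solves
$$\mathbb E(y-f_0(x)\mid z)=0.\tag{1}$$
When $z$ is high-dimensional, much of the difficulty lies in learning the operator $E:f\mapsto\mathbb E(f(x)\mid z=\cdot)$.

Wang, Zhou and Zhu [1] delegate this task to an arbitrary regression algorithm. They regress draws from a Gaussian process (GP) prior on $z$, and use the fitted functions as instruments. Let $b$ measure the regularity of $f_0$, let $p$ be the degree of ill-posedness, and put $\bar b=b+2p$. Their main result [1, Theorem 5.2] shows that a quasi-posterior based on $n_2$ observations contracts at the minimax rate $n_2^{-b/(2(\bar b+1))}$ [2], up to logarithms. It requires
$$\bar\xi^2\log n_2+n_1^{-\bar b/(\bar b+1)}\lesssim n_2^{-1},\tag{2}$$
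where $\bar\xi^2$ is the mean squared error of the oracle on $n_1$ observations. Thus $n_1\gtrsim n_2^{1+1/\bar b}$, and improving this dependence was left open. The bounds of [3, 4] allow $n_1\asymp n_2$ for adaptive models. They rely on minimax or bilevel optimization, and are optimal only when the first-stage squared error is as small as the reduced-form rate $n_2^{-\bar b/(\bar b+1)}$.

We show that the oracle's *confidence* can be traded for accuracy. Suppose its error on a prior draw exceeds $\xi$ with probability at most $e^{-\tau}$. With our instruments, the quasi-posterior of [1] contracts in $L_2$ at the rate
$$n_2^{-\frac{b}{2(\bar b+1)}}+\Big(\frac{\xi^2}{\tau}\Big)^{\frac{b}{2(\bar b+1+\rho)}}+\xi^{\frac{b}{a+2p+\rho}}.\tag{3}$$
Here $a\in(1,b)$ is an embedding exponent of the kernel. We have $\rho=0$ with $O(\log^2n_2)$ rounds of oracle calls, and, under a two-sided link condition, $\rho=1/R$ with a fixed number $R$ of rounds.

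- Under (2), the rate (3) with $\rho=0$ is exactly minimax. We do not need the sup-norm guarantee for the oracle, or the embedding property of the first-stage space, assumed in [1].
- Least squares oracles have $\tau\asymp n_1\xi^2$. The minimax rate then holds with $n_1=n_2$ as soon as $\xi^2\lesssim n_2^{-(a+2p)/(\bar b+1)}$. This exponent tends to zero as $b$ grows.
- The rate (3) is optimal among black-box procedures, up to a logarithm when $R$ is fixed and $\tau\gtrsim\xi^{-2/\bar b}$. In particular, a mean squared error guarantee alone requires $\bar\xi^2\lesssim1/n_2$.

Section 2 gives the setup. Section 3 converts the average-case oracle into a worst-case one, and Section 4 uses it to build instruments. Section 5 states the main results and Section 6 discusses earlier work. All proofs are in the appendix.

## 2 Notations and Setup

**Notations.** We write $\|\cdot\|_2$ for $L_2$ norms under the data distribution and $|\cdot|$ for Euclidean norms. Constants in $\lesssim$, $\asymp$ and $O_P$ depend only on the constants in the assumptions, and on $R$ when it is fixed.

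The kernel $k_x$ has the Mercer expansion $\sum_i\lambda_i\varphi_i(x)\varphi_i(x')$ with respect to $P(dx)$. Its RKHS is $\mathcal H$, and $\Pi=\mathcal{GP}(0,k_x)$. For $f=\sum_if_i\varphi_i$, let $P_jf=\sum_{i\le j}f_i\varphi_i$ and $\|f\|_{[s]}^2=\sum_ii^sf_i^2$. The algorithm does not know the $\varphi_i$.

**Problem Setup.**

**Assumption 2.1 (NPIV).** Equation (1) holds and $y$ is bounded. We observe a sample $\mathcal D_1$ of $n_1$ pairs $(\tilde z_i,\tilde x_i)$ and an independent sample of $n_2=3n$ triples $(z_i,x_i,y_i)$, both i.i.d. We split the latter into parts $\mathcal D_0,\mathcal D_v,\mathcal D_2$ of size $n$.

**Assumption 2.2 (second stage).** For some $1<a<b$:

(i) $\lambda_i\asymp i^{-(b+1)}$;

(ii) $\sup_x\sum_ii^{-a}\varphi_i(x)^2\le A^2$, so that $\|f\|_\infty\le A\|f\|_{[a]}$;

(iii) $f_0=\sum_if_{0,i}\varphi_i$, with $\sum_{i\ge j}f_{0,i}^2\lesssim j^{-b}$ for all $j$.

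**Assumption 2.3 (link).** For all $j$ and $f=\sum_if_i\varphi_i$,
$$j^{-2p}\|P_jf\|_2^2\lesssim\|Ef\|_2^2\lesssim\|f\|_{[-2p]}^2,\qquad p>0.$$
We call the link *tight* if also $\|Ef\|_2\gtrsim\|f\|_{[-2p]}$.

These assumptions follow from those of [1, Theorem 5.2]. Assumption 2.3 is their link condition, and 2.2(iii) is their "GP scheme" in coordinates. Condition 2.2(ii) is their embedding property for $\mathcal H$, after deleting a null set [5, Theorem 9]. The lower bound in 2.2(i) follows from their Assumption D.1 and the link condition. For Matérn kernels on regular domains, with a design density bounded above and below, $a$ can be arbitrarily close to 1.

Given learned instruments $\Psi:\mathcal Z\to\mathbb R^J$, let $K$ be the Gram matrix of the kernel $\Psi(z)^\top\Psi(z')$ on $\mathcal D_2$. Fix $\nu,\sigma>0$ and put $L=K(K+\nu I)^{-1}$. For a function $g$ of $(x,y)$, let $|g|_L^2=\sum_{i,j}L_{ij}\,g(x_i,y_i)g(x_j,y_j)$. The quasi-posterior of [1, 6] is
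$$\Pi_n(df)\propto\exp\big(-|y-f|_L^2/(2\sigma^2)\big)\,\Pi(df).\tag{4}$$
It is Gaussian and has a closed form. We denote expectation under it by $\Pi_n[\cdot]$.

## 3 From Average-Case to Worst-Case Regression

Let $\mathsf{Reg}(f)$ be the function of $z$ returned by the oracle on the data $\{(\tilde z_i,f(\tilde x_i))\}$. More generally, we allow any measurable map of $(f,\mathcal D_1)$, with random seeds counted as part of $\mathcal D_1$. Put $B_0=1+(10\sum_ii^a\lambda_i)^{1/2}$. Call $f$ *tame* if $\|f\|_{[a]}\le B_0-1$. By Markov's inequality, a prior draw is tame with probability at least $9/10$.

**Assumption 3.1 (reliable oracle).** The oracle is *$(\xi,\tau)$-reliable*: for $f\sim\Pi$ independent of $\mathcal D_1$,
$$\mathbb P\big(\|f\|_{[a]}\le B_0,\ \|\mathsf{Reg}(f)-Ef\|_2>\xi\big)\le e^{-\tau}.$$

The guarantee used in [1] is $\mathbb E\|\mathsf{Reg}(f)-Ef\|_2^2\le\bar\xi^2$. It implies $(e^{\tau/2}\bar\xi,\tau)$-reliability for every $\tau$. Standard learners do much better.

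**Proposition 3.1** (proof in Appendix B). *Let $n_1^{-\bar b/(\bar b+1)}\le\xi^2\le1$. Let $\mathcal G$ be a class of functions bounded by $AB_0$, with a sup-norm $\xi^2$-net of size at most $e^{n_1\xi^2}$. Suppose $\inf_{g\in\mathcal G}\|g-Eh\|_2\le\xi$ whenever $\|h\|_{[a]}\le B_0$ and $\|h\|_{\mathcal H}^2\le10n_1\xi^2$. Then, for large $n_1$, any $\xi^2$-approximate minimizer of the empirical square loss over $\mathcal G$ is $(C\xi,n_1\xi^2/2)$-reliable.*

**Example 3.1 (neural networks and latent features).** Following [1], let $Ef=(\bar Ef)\circ\Phi$, where $\Phi:[0,1]^{d_z}\to[0,1]^{d_l}$ is $\beta$-Hölder. Let $\bar E$ map $\mathcal H$ boundedly into the Sobolev space $W^{s,2}$ with $s=(\bar b+1)d_l/2$. Assume also that $\mathrm{Lip}(\bar Eh)\lesssim\|h\|_{[a]}$. This holds if the law of $x$ given $\Phi(z)$ is Lipschitz in total variation.

We use two facts from [7, Proposition 1 and Lemma 3]. They concern ReLU networks with depth $O(\log N)$, width $O(N)$, and $O(N\log N)$ nonzero weights of size $N^{O(1)}$. Such networks approximate the unit ball of $C^s([0,1]^d)$, or of $W^{s,2}([0,1]^d)$ with $s>d/2$, within $O(N^{-s/d})$ in sup norm. Their metric entropy at polynomially small scales is $O(N\log^3N)$.

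Compose a network with $N_1\asymp n_1^{d_z/(2\beta+d_z)}$ for $\Phi$ and one with $N_2=Cn_1^{1/(\bar b+1)}$ for $\bar Eh$, clipping both outputs. For $h$ as in Proposition 3.1, the approximation error is $O(N_1^{-\beta/d_z}+\sqrt{n_1}\,\xi N_2^{-(\bar b+1)/2})$. Least squares over this class is therefore reliable with
$$\xi^2\asymp\big(n_1^{-2\beta/(2\beta+d_z)}+n_1^{-\bar b/(\bar b+1)}\big)\log^3n_1,\qquad\tau\asymp n_1\xi^2.$$

A reliable oracle can be made to answer a query of our choice, by hiding the query inside a prior draw.

**Lemma 3.2** (proof in Appendix B). *Under Assumption 3.1, there is $\Delta=\Delta(\mathcal D_1)$ with $\mathbb E\Delta\le2e^{-\tau/4}$ and the following property. For every $\mathcal D_1$, and every $h$ with $\|h\|_{\mathcal H}^2\le\tau/2$ and $\|h\|_{[a]}\le1$,*
$$\Pi\big(f'\text{ is tame and }\|\mathsf{Reg}(f'+h)-\mathsf{Reg}(f')-Eh\|_2>2\xi\big)\le\Delta.$$

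The signal $h$ can thus be amplified to norm of order $\sqrt\tau$ while the error stays at $2\xi$. Moreover $h$ may depend on $\mathcal D_1$, so one sample serves all rounds.

## 4 Black-Box Instrument Boosting

We first choose coordinates in which the leading part of $E$ is well conditioned. Let $\Lambda\ge1$ satisfy $\Lambda\asymp1$ if the link is tight, and $\Lambda\asymp\log(eJ)$ otherwise. For $\phi=(\phi_1,\dots,\phi_J)\in\mathcal H^J$ write $h_u=u^\top\phi$. We call $\phi$ a *frame* if two conditions hold. First, for all unit $u$,
$$1\le\|Eh_u\|_2^2\le\Lambda,\quad\|h_u\|_2^2\le C_1J^{2p},\quad\|h_u\|_{[a]}^2\le C_1J^{a+2p},\quad\|h_u\|_{\mathcal H}^2\le C_1J^{\bar b+1}.\tag{5}$$
Second, every $f\in\mathcal H$ that is $\mathcal H$-orthogonal to all the $\phi_i$ satisfies
$$\|f\|_{[s]}^2\lesssim J^{s-b-1}\|f\|_{\mathcal H}^2,\qquad s\in\{-2p,0,a\}.\tag{6}$$

**Lemma 4.1** (proof in Appendix C.1). *Let $J^{\bar b+1}\le n$. Let $\hat e_1,\hat e_2,\dots$ be the $\mathcal H$-orthonormal principal components (uncentered) of $k_x$ on $\mathcal D_0$. Put $w_i=i^{-2p}$ if the link is tight, and $w_i=J^{-2p}+i^{-2p}/\log(eJ)$ otherwise. For suitable constants, the functions $\phi_i=Ci^{(b+1)/2}w_i^{-1/2}\hat e_i$, $i\le J$, form a frame with probability $1-O(J^{-(b-a)})$.*

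Define
$$\kappa^2=A^2C_1J^{a+2p},\qquad t_J^2=C_1^{-1}\min\big\{\tfrac12\tau J^{-(\bar b+1)},\,J^{-(a+2p)}\big\}.$$
Then $|\phi(x)|\le\kappa$, and Lemma 3.2 applies to $th_u$ whenever $|u|=1$ and $t\le t_J$.

Accurate answers along a basis do not suffice, because the $J$ errors can add up to erase one direction. Our algorithm therefore measures the strength of its instruments on held-out data, and rotates the next queries accordingly.

**Algorithm 1 (boosted instrument learning).** The inputs are $J,t,R$. Compute $\phi$ as in Lemma 4.1, split $\mathcal D_v$ into $R$ folds of size $\lfloor n/R\rfloor$, and set $T_0=0$. For $r=1,\dots,R$:

1. Take an orthonormal eigenbasis $u_1,\dots,u_J$ of $T_{r-1}$, and draw a fresh $f'_r\sim\Pi$.
2. Let $g_j=t^{-1}\big(\mathsf{Reg}(f'_r+th_{u_j})-\mathsf{Reg}(f'_r)\big)$, clipped to $[-\kappa,\kappa]$. Put $\psi_r=\sum_jg_ju_j$.
3. With $\hat{\mathbb E}$ the average over fold $r$, compute
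$$M_r=\hat{\mathbb E}\,\psi_r(z)\phi(x)^\top,\quad\Theta_r=(\hat{\mathbb E}\,\psi_r\psi_r^\top+I/4)^{-1}M_r,\quad S_r=M_r^\top\Theta_r,\quad T_r=T_{r-1}+S_r.$$

Return the instruments $\Psi=R^{-1}\sum_r\Theta_r^\top\psi_r$ and the certificate $\gamma=\lambda_{\min}(T_R)/R$.

**Theoretical Results.** Call $\Psi$ *$c_0$-strong* if $\sup_z|\Psi(z)|^2\le36\Lambda J\kappa^2$ and, for all unit $u$,
$$\|Eh_u\|_2^2-\|Eh_u-u^\top\Psi\|_2^2\ge c_0,\qquad\|u^\top\Psi\|_2\le3\sqrt\Lambda.$$

**Theorem 4.2** (proof in Appendix C.2). *Let Assumptions 2.1–2.3 hold, with $J\to\infty$, $J^{\bar b+1}\le n$ and $R=O(\log^2J)$.*

*(i) For any oracle and any $t>0$, with probability $1-O(J^{-(b-a)/3})$, $\phi$ is a frame and $\Psi$ is $(\gamma-o(1))$-strong.*

*Now let Assumption 3.1 hold, let $t\le t_J$, and put $\eta=2\xi/t$.*

*(ii) If $\eta\le1/2$, $\tau\to\infty$ and $R=\lceil32\Lambda\log J\rceil$, then $\mathbb P(\gamma\ge1/16)\to1$.*

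*(iii) Let the link be tight and $R$ be fixed. Suppose $4\eta^2J^{1/R}<1$ and $\tau\ge8\log J$. Then, with probability tending to one, the largest certificate among $\lceil\log J\rceil$ parallel runs is at least $(32\Lambda)^{-R}/R$.*

## 5 Results for IV Regression

For $\rho\ge0$ define
$$J_\rho=\min\Big\{n^{\frac1{\bar b+1}},\ (\tau/\xi^2)^{\frac1{\bar b+1+\rho}},\ \xi^{-\frac2{a+2p+\rho}}\Big\},$$
so that $J_\rho^{-b/2}$ has the order of (3).

### 5.1 Quasi-Bayesian Estimation

**Theorem 5.1** (posterior contraction; proof in Appendix D). *Let Assumptions 2.1–2.3 and 3.1 hold, with $n\to\infty$, $\xi\to0$ and $\tau\to\infty$. Run Algorithm 1 with $J=\lfloor cJ_\rho\rfloor$, for a small constant $c$, and $t\in[t_J/2,t_J]$, in one of two ways:*

*(a) $\rho=0$ and $R=\lceil32\Lambda\log J\rceil$;*

*(b) $R$ is fixed and $\rho=1/R$, keeping the best of $\lceil\log J\rceil$ parallel runs. Here assume that the link is tight and $\tau\ge8\log J$.*

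*Then*
$$\Pi_n\big[\|f-f_0\|_2^2\big]=O_P(J_\rho^{-b}),\qquad\Pi_n\big[\|E(f-f_0)\|_2^2\big]=O_P(\Lambda J_\rho^{-\bar b}).$$
*In particular, $\mathbb E\,\Pi_n(\|f-f_0\|_2>C_nJ_\rho^{-b/2})\to0$ for every $C_n\to\infty$.*

Under condition (2), the oracle is $(Cn^{-1/2},\log\log n)$-reliable, so $J_0\asymp n^{1/(\bar b+1)}$. The new instruments thus give both conclusions of [1, Theorem 5.2]. The logarithms disappear from the $L_2$ rate, and at most $\sqrt{\log n}$ remains in the projected rate. The number of oracle calls falls from order at least $n^{1/\bar b}$ to $O(n^{1/(\bar b+1)}\log^2n)$. When $\tau\asymp n_1\xi^2$, condition (2) is replaced by
$$n_1\gtrsim n_2,\qquad\xi^2\lesssim n_2^{-(a+2p)/(\bar b+1)}.$$

**Example 5.1 (Example 3.1, continued).** With $n_1=n_2$, the network oracle gives the exact minimax $L_2$ rate whenever
$$\frac{2\beta}{2\beta+d_z}>\frac{a+2p}{\bar b+1}.$$
For $b=9$, $p=1$ and $a$ close to 1, this means $d_z<6\beta$. A bound that adds $\xi$ to the projected error, as in [3, 4], is optimal only for $d_z\le2\beta/11$. Condition (2) fails for every $d_z$.

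Tuning uses $a,b,p$ and the constants in Section 2. The quality of the oracle need not be known.

**Corollary 5.2** (proof in Appendix D). *Consider the setting of Theorem 5.1(a).*

*(i) The $L_2$ credible ball of any fixed level, centered at the posterior mean, has radius $O_P(J_0^{-b/2})$. After inflation by any $C_n\to\infty$, it covers $f_0$ with probability tending to one.*

*(ii) Run the algorithm for all dyadic $2\le J\le n^{1/(\bar b+1)}$ and all dyadic $t\in[J^{-(\bar b+1)},1]$. Among the runs with $\gamma\ge1/16$, keep one with the largest $J$. This choice uses neither $\xi$ nor $\tau$, and the conclusions of Theorem 5.1(a) and of (i) still hold.*

### 5.2 Lower Bounds

An *$R$-round black-box procedure* knows $k_x$ and all constants, and sees all the data. In each round it submits functions $f$ and receives the entire functions $\mathsf{Reg}(f)$. Queries may depend on the outcomes and on earlier answers. The procedure then outputs $\hat f$, which may be a posterior draw.

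**Theorem 5.3** (proof in Appendix E). *Fix $n_1$, $n$ and $\xi\le1\le\tau$. For each procedure below, there exist a distribution satisfying Assumptions 2.1–2.3 with a tight link, and a $(\xi,\tau)$-reliable oracle, such that the stated bound holds with probability at least $1/3$.*

*(i) For any number of rounds and queries, $\|\hat f-f_0\|_2\gtrsim J_0^{-b/2}$. If $\tau=1$, the oracle also has mean squared error at most $\xi^2$.*

*(ii) For $R$ rounds of at most $Q$ queries each, and $\tau\gtrsim\xi^{-2/\bar b}$,*
$$\|\hat f-f_0\|_2\gtrsim\big(J_{1/R}\log(2Q)\big)^{-b/2}.$$

By (i), the mean squared error guarantee of [1] cannot give the minimax rate uniformly unless $\bar\xi^2\lesssim1/n$. The condition in (ii) holds for the parameters in Proposition 3.1. When $\tau/\xi^2\asymp n$ and $Q$ is polynomial, $R$ rounds cannot improve on $n^{-b/(2(\bar b+1+1/R))}$ beyond logarithms. Algorithm 1 of [1] has $R=1$.

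The two parts differ in scope. For large $n_1$, the hard oracle in (i) can be taken to be an ordinary series regression that sees only the labels. The hard oracle in (ii) inspects the query function itself. Part (ii) thus concerns the oracle class of Theorem 5.1, and we do not claim it for oracles restricted to labels.

## 6 Related Work

**Learned First Stages.** The setting, and the idea of regressing prior draws, are due to [1]. Kernel IV is known to be minimax optimal given a large enough first-stage sample [8, 9]; with a proportional split, the first-stage term dominates the bound in [9]. Deep feature IV is nearly optimal with $n_1\asymp n_2$ under a maximal smoothness condition on $E$ [4]. Flow-based IV is nearly optimal given prescribed auxiliary sample sizes [10]. Quasi-posteriors with fixed sieve or kernel first stages are analyzed in [6, 11, 12].

It is classical that sieve IV only needs instruments that preserve the sieve measure of ill-posedness [13, 14]; see [15] for spectral features. Appendix D is a quasi-Bayesian version of that principle. Our contribution is to produce such instruments from an average-case black box, and to determine when this is possible. Boosting is used in [16] to fit the structural function.

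**Black-Box Reductions.** Lemma 3.2 is a Gaussian analogue of the self-correction of Blum, Luby and Rubinfeld [17]. Theorem 4.2(ii) uses the matrix multiplicative weights potential [18, 19]. Lemma 4.1 is in the spirit of relative perturbation theory [20]. Revealing one hidden layer per round is an argument from parallel optimization [21], and round trade-offs for noisy matrix sensing appear in [22]. Lower bounds in terms of black-box error are developed for functional estimation in [23].

# Appendix

## A Background and Technical Lemmas

**(T1) Cameron–Martin.** For $f\sim\Pi$ and $h\in\mathcal H$, the law of $f+h$ has a density with respect to $\Pi$ whose second moment is $e^{\|h\|_{\mathcal H}^2}$.

**(T2) Weighted chi-square tails** (from [24, Lemma 1]). For i.i.d. standard normal $\theta_i$ and summable $a_i\ge0$,
$$\mathbb P\Big(\sum a_i\theta_i^2>2\sum a_i+3s\max a_i\Big)\le e^{-s}.$$

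**(T3) Matrix Bernstein** [25, Theorem 1.4]. Let $X_1,\dots,X_m$ be i.i.d. centered symmetric $J\times J$ matrices with $\|X_i\|\le V$ and $\|\mathbb EX_i^2\|\le V$. For $\delta\le1$,
$$\mathbb P\Big(\Big\|m^{-1}\sum X_i\Big\|>\delta\Big)\le2Je^{-3m\delta^2/(8V)}.$$

**(T4) Golden–Thompson.** For symmetric matrices, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.

**(T5) Rademacher sums** [26, Theorem 3.5]. For independent uniform signs $v_i$ and vectors $a_i$ in a Hilbert space,
$$\mathbb P\Big(\Big\|\sum v_ia_i\Big\|>s\Big)\le2\exp\Big(-\frac{s^2}{2\sum\|a_i\|^2}\Big).$$

## B Deferred Proofs: Regression Oracles

**Proof of Proposition 3.1.** Let $k=\lceil n_1\xi^2\rceil$, so that $k^{-\bar b}\le\xi^2$. By (T2) and the link condition, with probability at least $1-2e^{-k}$,
$$\|P_kf\|_{\mathcal H}^2\le5k\le10n_1\xi^2,\qquad\|E(f-P_kf)\|_2^2\lesssim k^{-\bar b}.$$
Fix such an $f$ with $\|f\|_{[a]}\le B_0$. Taking $h=P_kf$ gives $\inf_{\mathcal G}\|g-Ef\|_2\lesssim\xi$.

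The excess loss $\ell_g=(g(z)-f(x))^2-(Ef(z)-f(x))^2$ is bounded, has mean $\|g-Ef\|_2^2$, and has variance at most a constant times its mean. It is also Lipschitz in $g$ for the sup norm. Bernstein's inequality and a union bound over the net show that, with probability at least $1-2e^{-k}$,
$$|\hat{\mathbb E}\ell_g-\mathbb E\ell_g|\le\tfrac12\mathbb E\ell_g+C\xi^2\qquad\text{for all }g\in\mathcal G.$$
An approximate minimizer then has $\mathbb E\ell_g\lesssim\xi^2$. Finally, $4e^{-k}\le e^{-n_1\xi^2/2}$ for large $n_1$. ∎

**Proof of Lemma 3.2.** Given $\mathcal D_1$, let $\mathcal B$ be the set of $f$ with $\|f\|_{[a]}\le B_0$ and $\|\mathsf{Reg}(f)-Ef\|_2>\xi$. The event in the lemma forces $f'\in\mathcal B$ or $f'+h\in\mathcal B$. By (T1) and Cauchy–Schwarz, its probability is at most
$$\Pi(\mathcal B)+e^{\tau/4}\Pi(\mathcal B)^{1/2}\le\Delta:=2e^{\tau/4}\Pi(\mathcal B)^{1/2}.$$
Since $\mathbb E\,\Pi(\mathcal B)\le e^{-\tau}$, Jensen's inequality gives $\mathbb E\Delta\le2e^{-\tau/4}$. ∎

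## C Deferred Proofs: Instrument Boosting

### C.1 Proof of Lemma 4.1

Let $J_+=kJ$, for a large integer constant $k$. Let $Z=\mathbb E[k_x(x,\cdot)\otimes k_x(x,\cdot)]+\lambda_{J_+}I$ on $\mathcal H$, and let $\hat Z$ be its empirical version on $\mathcal D_0$. Their ordered eigenpairs are $(z_j,e_j)$ and $(\hat z_i,\hat e_i)$, with $\{\hat e_i\}$ completed to an orthonormal basis.

The squared norm of $Z^{-1/2}k_x(x,\cdot)$ is $\sum_i\lambda_i\varphi_i(x)^2/(\lambda_i+\lambda_{J_+})$. It is $O(J_+^a)$ uniformly and $O(J_+)$ in mean. Hence
$$\mathbb E\|Z^{-1/2}(\hat Z-Z)Z^{-1/2}\|_{\rm HS}^2\lesssim J_+^{a+1}/n.$$
By Markov's inequality, this norm is at most $J_+^{-p}/2$ with probability $1-O(J^{-(b-a)})$. We work on that event. Then $Z/2\preceq\hat Z\preceq3Z/2$, so $\hat z_i\asymp z_i\asymp(i\wedge J_+)^{-(b+1)}$. Moreover
$$(\hat z_i-z_j)\langle\hat e_i,e_j\rangle=\langle\hat e_i,(\hat Z-Z)e_j\rangle=\sqrt{\hat z_iz_j}\,d_{ij},\qquad\sum_{i,j}d_{ij}^2\le J_+^{-2p}.$$

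**Step 1: comparing powers.** We claim that $\hat Z^\alpha\asymp Z^\alpha$ as quadratic forms for $0\le\alpha\le1+2p/(b+1)$, with constants independent of $k$. It suffices to bound the norms of the two matrices with entries $(\hat z_i/z_j)^{\pm\alpha/2}\langle\hat e_i,e_j\rangle$.

Group rows and columns by the dyadic interval containing the eigenvalue. Blocks from equal or adjacent intervals have norm at most $2^\alpha$, and they form three block diagonals. For any other entry, let $r>2$ be the ratio of the larger of $\hat z_i,z_j$ to the smaller. Since $r\lesssim J_+^{b+1}$, the entry is at most $2r^{(\alpha-1)/2}|d_{ij}|\lesssim J_+^p|d_{ij}|$ in absolute value. These entries together have bounded Hilbert–Schmidt norm, which proves the claim.

Taking $\alpha=1-s/(b+1)$ gives, for $f=\sum_i\theta_i\hat e_i$ and $s\in\{-2p,0,a\}$,
$$\|f\|_{[s]}^2+J_+^{s-b-1}\|f\|_{\mathcal H}^2\asymp\sum_i(i\wedge J_+)^{s-b-1}\theta_i^2.\tag{7}$$
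This implies (6).

**Step 2: the bounds (5).** Let $f=\sum_{i\le J}u_ii^{(b+1)/2}w_i^{-1/2}\hat e_i$. The second term on the left of (7) is at most $1/k$ times the right side. For large $k$ we therefore have
$$\|f\|_{[s]}^2\asymp\sum_{i\le J}i^su_i^2/w_i,\qquad\|f\|_{\mathcal H}^2=\sum_{i\le J}i^{b+1}u_i^2/w_i.$$
This gives all upper bounds in (5). It also gives $\|Ef\|_2\gtrsim|u|$ when the link is tight.

Otherwise, note that $\|f\|_{\mathcal H}^2\lesssim J^{b+1}\|f\|_2^2$. If $m$ is a large constant multiple of $J$, it follows that $\|P_mf\|_2^2\ge\|f\|_2^2/2$. Assumption 2.3 then gives $J^{-2p}\|f\|_2^2\lesssim\|Ef\|_2^2$, and
$$\|f\|_{[-2p]}^2\lesssim\sum_{2^l\le2m}2^{-2pl}\|P_{2^l}f\|_2^2+m^{-2p}\|f\|_2^2\lesssim\log(eJ)\|Ef\|_2^2.$$
Thus $|u|^2\asymp J^{-2p}\|f\|_2^2+\|f\|_{[-2p]}^2/\log(eJ)\lesssim\|Ef\|_2^2$. Rescaling by a constant completes the proof. ∎

### C.2 Proof of Theorem 4.2

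Condition on $\mathcal D_0$, and assume $\phi$ is a frame. For $\psi:\mathcal Z\to\mathbb R^J$ define $|v|_\psi^2=\|v^\top\psi\|_2^2+|v|^2/4$ and
$$\Gamma_\psi(u,v)=\mathbb E\big[2h_u(x)\,v^\top\psi(z)-(v^\top\psi(z))^2\big]=\|Eh_u\|_2^2-\|Eh_u-v^\top\psi\|_2^2.$$
Let $\hat\Gamma_\psi$ be the empirical version. Put $\delta=J^{-(b-a)/4}$ and $\varsigma=15\delta\Lambda\to0$.

**Lemma C.1.** *Let $\psi$ be fixed, with $|\psi|^2\le36\Lambda J\kappa^2$, and let the sample size be $m\ge\lfloor n/R\rfloor$. With probability $1-O(RJ^{-(b-a)/2})$, for all $u,v$,*
$$|\hat\Gamma_\psi(u,v)-\Gamma_\psi(u,v)|\le2\delta|u||v|_\psi+\delta|v|_\psi^2.$$
*The right side is at most $\varsigma$ when $|u|=1$ and $|v|_\psi\le3\sqrt\Lambda$.*

*Proof.* Let $\bar\psi=(\mathbb E\psi\psi^\top+I/4)^{-1/2}\psi$. It suffices to bound the norms of $(\hat{\mathbb E}-\mathbb E)\bar\psi\phi^\top$ and $(\hat{\mathbb E}-\mathbb E)\bar\psi\bar\psi^\top$ by $\delta$. Since $\mathbb E|\bar\psi|^2\le J$, the first matrix has expected squared Frobenius norm at most $J\kappa^2/m$. Apply Markov's inequality to it. To the second, apply (T3) with $V=144\Lambda J\kappa^2$. Both failure probabilities are as claimed, because $m\delta^2/(J\kappa^2)\gtrsim J^{(b-a)/2}/R$. ∎

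**Part (i).** Each $\psi_r$ is independent of fold $r$ and satisfies $|\psi_r|^2\le J\kappa^2$. So Lemma C.1 holds in all rounds with probability $1-O(J^{-(b-a)/3})$. We work on this event, with $J$ large.

For unit $u$, we have $u^\top S_ru=\max_v\{\hat\Gamma_{\psi_r}(u,v)-|v|^2/4\}$, attained at $v=\Theta_ru$. The maximum is nonnegative, so
$$0\le2(\sqrt\Lambda+\delta)|v|_{\psi_r}-(1-\delta)|v|_{\psi_r}^2.$$
Hence $|\Theta_ru|_{\psi_r}\le3\sqrt\Lambda$ and $\|\Theta_r\|\le6\sqrt\Lambda$. These give the two upper bounds in the definition of strength. They also give
$$0\le u^\top S_ru\le\Gamma_{\psi_r}(u,\Theta_ru)+\varsigma\le2\Lambda.\tag{8}$$
By convexity of the squared norm, $\Gamma_\Psi(u,u)\ge R^{-1}\sum_r\Gamma_{\psi_r}(u,\Theta_ru)\ge\gamma-\varsigma$. This proves (i).

For the other parts, let $\mathrm{err}_r(u)=\|u^\top\psi_r-Eh_u\|_2$. Choosing $v=u$ in the maximum shows that
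$$|u|=1,\ \ \mathrm{err}_r(u)\le\tfrac12\quad\Longrightarrow\quad u^\top S_ru\ge\tfrac12-\varsigma\ge\tfrac13.\tag{9}$$
Say that query $j$ of round $r$ *fails* if $f'_r$ is tame and $\mathrm{err}_r(u_j)>\eta$. Clipping cannot increase the error, since $|Eh_{u_j}|\le\kappa$. By Lemma 3.2, each query fails with probability at most $\Delta$, conditionally on $\mathcal D_1$ and the earlier rounds.

**Part (ii).** Let $Y_r=e^{-T_r/(2\Lambda)}$ and $X_r=Y_{r-1}/\operatorname{tr}Y_{r-1}$. By (T4), (8), and $e^{-s}\le1-s/2$ on $[0,1]$,
$$\operatorname{tr}Y_r\le\operatorname{tr}Y_{r-1}\cdot\big(1-\operatorname{tr}(X_rS_r)/(4\Lambda)\big).$$
Iterating from $\operatorname{tr}Y_0=J$ gives
$$\lambda_{\min}(T_R)\ge\tfrac12\sum_r\operatorname{tr}(X_rS_r)-2\Lambda\log J.$$

The queried basis diagonalizes $X_r$, whose eigenvalues sum to one and are fixed before $f'_r$ is drawn. Let $F_r$ be the sum of the eigenvalues belonging to failed queries. Then $\mathbb EF_r\le2e^{-\tau/4}$, so $\sum_rF_r\le R/8$ with probability tending to one. By the law of large numbers, with probability tending to one at most $R/8$ of the draws $f'_r$ are not tame.

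In a round with a tame draw, (9) gives $\operatorname{tr}(X_rS_r)\ge(1-F_r)/3$. Thus $\sum_r\operatorname{tr}(X_rS_r)\ge R/4$, and $\lambda_{\min}(T_R)\ge R/8-R/16=R/16$.

**Part (iii).** The probability that any query of any run fails is $O(Je^{-\tau/4}\log J)\to0$. Each run has only tame draws with probability at least $(9/10)^R$, independently of the other runs. So, with probability tending to one, some run has $\mathrm{err}_r(u_j)\le\eta$ throughout and satisfies (8) and (9). Consider that run.

Let $\mu=1/(32\Lambda)$. We show by induction that $T_r$ has at most $J(4\eta^2)^r$ eigenvalues below $\mu^r$. This is trivial for $r=0$.

Let $U$ be the span of those $u_j$ in round $r$ whose eigenvalue is below $\mu^{r-1}$. The quadratic form $\mathrm{err}_r^2$ has trace at most $\eta^2\dim U$ on $U$. So $\mathrm{err}_r(u)\le|u|/2$ on a subspace $U'$ of codimension at most $4\eta^2\dim U$ in $U$. Take a unit vector $u=u'+u''$ with $u'\in U'$ and $u''\in U^\perp$. If $|u''|^2\ge\mu$, then $u^\top T_{r-1}u\ge\mu^r$. Otherwise, (8) and (9) give
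$$|S_r^{1/2}u|\ge\sqrt{(1-\mu)/3}-\sqrt{2\Lambda\mu}>0.3>\sqrt\mu.$$
Hence $u^\top T_ru\ge\mu^r$ for every unit $u\in U'\oplus U^\perp$. The min–max theorem completes the induction. Since $J(4\eta^2)^R<1$, we obtain $\lambda_{\min}(T_R)\ge\mu^R$. ∎

## D Deferred Proofs: IV Regression

**Proposition D.1.** *Let $\phi$ be a frame and let $\Psi$ be $c_0$-strong for a constant $c_0>0$, both independent of $\mathcal D_2$. As $J\to\infty$, uniformly in $n\ge J^{\bar b+1}$,*
$$\Pi_n[\|f-f_0\|_2^2]=O_P(J^{-b}),\qquad\Pi_n[\|E(f-f_0)\|_2^2]=O_P(\Lambda J^{-\bar b}).$$

*Proof.* Put $N=J^{\bar b+1}\le n$ and $\bar f=P_Jf_0$. Summing Assumption 2.2(iii) over dyadic blocks gives
$$\|\bar f\|_{\mathcal H}^2\lesssim J,\quad\|\bar f\|_\infty\lesssim1,\quad\|f_0-\bar f\|_2^2\lesssim J^{-b},\quad\|E(f_0-\bar f)\|_2^2\lesssim J/N.$$

**Step 1: noise.** The matrix $L$ depends on $\mathcal D_2$ only through the $z_i$. It satisfies $0\preceq L\preceq I$ and has rank at most $J$. Let $g(x,y)$ take values in a Hilbert space, and put $\epsilon_i=g(x_i,y_i)-\mathbb E(g\mid z_i)$. Given the $z_i$, the $\epsilon_i$ are independent and centered, so
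$$\mathbb E\sum_{i,j}L_{ij}\langle\epsilon_i,\epsilon_j\rangle\le J\sup\|g\|^2.\tag{10}$$
Taking $g=y-\bar f(x)$ gives
$$\mathbb E|y-\bar f|_L^2\lesssim n\|E(f_0-\bar f)\|_2^2+J\lesssim nJ/N.\tag{11}$$

**Step 2: the complement of the frame.** Let $P_\perp$ be the $\mathcal H$-orthogonal projection onto the complement of the $\phi_i$. For $s\in\{-2p,0\}$, view it as a map from $\mathcal H$ into the space with norm $\|\cdot\|_{[s]}$. By (6) and Assumption 2.2(i), its $i$-th squared singular value is $O((i\vee J)^{s-b-1})$. Hence
$$\|P_\perp\|^2\lesssim J^{s-b-1},\qquad\|P_\perp\|_{\rm HS}^2\lesssim J^{s-b}.\tag{12}$$

Let $\chi(x)=P_\perp k_x(x,\cdot)$ and $\bar\chi(z)=\mathbb E(\chi(x)\mid z)$. By (6) with $s=a$, we have $\|\chi\|_{\mathcal H}^2\lesssim1/J$. By (12) and the link condition, $\Sigma=\mathbb E\,\bar\chi\otimes\bar\chi$ satisfies $\|\Sigma\|\lesssim1/N$ and $\operatorname{tr}\Sigma\lesssim J/N$. Its empirical version therefore obeys
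$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le n^{-1}\mathbb E\|\bar\chi\|^4\lesssim N^{-2}.$$

Define $H:\mathcal H\to\mathbb R^n$ by $Hf=L^{1/2}(\langle f,\chi(x_i)\rangle)_i$. Define $\bar H$ in the same way from $\bar\chi(z_i)$. Then $\bar H^*\bar H\preceq n\hat\Sigma$, and (10) gives $\mathbb E\|H-\bar H\|_{\rm HS}^2\lesssim1$. Consequently
$$\mathbb E\|H\|^2\lesssim n/N,\qquad\mathbb E\|H\|_{\rm HS}^2\lesssim nJ/N.\tag{13}$$

**Step 3: a comparator with zero loss.** Ridge duality gives $|h_u|_L^2=\max_v\{n\hat\Gamma_\Psi(u,v)-\nu|v|^2\}$. Take $v=u$ and apply Lemma C.1 on $\mathcal D_2$. With probability tending to one,
$$|h_u|_L^2\ge c_0n|u|^2/2\qquad\text{for all }u.\tag{14}$$
The map $u\mapsto L^{1/2}(h_u(x_i))_i$ is then injective. It is onto the range of $L$, which has dimension at most $J$. So some $f^\dagger=\bar f+h_{u^\dagger}$ has $|y-f^\dagger|_L=0$. By (11) and (14), $|u^\dagger|^2=O_P(J/N)$. Then (5) gives $\|f^\dagger\|_{\mathcal H}^2=O_P(J)$.

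**Step 4: the quasi-posterior.** Expand $f$ in an orthonormal basis of $\mathcal H$ whose first $J$ elements span the frame. Under $\Pi$ the coordinates $\theta$ are i.i.d. standard normal. Let $G\theta=L^{1/2}(f(x_i))_i$, a map of rank at most $J$. Under $\Pi_n$ the coordinates have covariance $(I+G^*G/\sigma^2)^{-1}\preceq I$, and the mean $\hat f$ minimizes $|y-f|_L^2/\sigma^2+\|f\|_{\mathcal H}^2$. Comparing with $f^\dagger$ yields
$$\|\hat f-\bar f\|_{\mathcal H}^2=O_P(J),\qquad\Pi_n[|y-f|_L^2]\le\sigma^2\big(\|f^\dagger\|_{\mathcal H}^2+J\big)=O_P(J).$$

Split the coordinates at $J$ to write $f-\bar f=h_u+f_\perp$. For a Hilbert–Schmidt operator $B$ on $\mathcal H$, extended to posterior draws through these coordinates,
$$\Pi_n[\|B(f-\bar f)\|^2]\le\|B\|^2\|\hat f-\bar f\|_{\mathcal H}^2+\|B\|_{\rm HS}^2.$$
Applying this to the operators in (12) and (13) gives
$$\Pi_n[\|f_\perp\|_2^2]=O_P(J^{-b}),\quad\Pi_n[\|Ef_\perp\|_2^2]=O_P(J/N),\quad\Pi_n[|f_\perp|_L^2]=O_P(nJ/N).$$
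Finally, (14) gives
$$\sqrt{c_0n/2}\,|u|\le|y-f|_L+|y-\bar f|_L+|f_\perp|_L.$$
So $\Pi_n[|u|^2]=O_P(J/N)=O_P(J^{-\bar b})$. Both claims now follow from (5) and the decomposition $f-f_0=h_u+f_\perp+(\bar f-f_0)$. ∎

**Proof of Theorem 5.1.** We have $J\to\infty$ and $J^{\bar b+1}\le n$. By the definitions of $J_\rho$ and $t_J$, a small enough $c$ ensures $4\eta^2J^\rho<1$. Theorem 4.2 then shows that, with probability tending to one, $\phi$ is a frame and $\Psi$ is $c_0$-strong for a constant $c_0>0$. In case (b), we apply Theorem 4.2(i) to all runs by a union bound. Now apply Proposition D.1. ∎

**Proof of Corollary 5.2.** (i) In $L_2$, the covariance of $\Pi_n$ differs from that of $\Pi$ by an operator of rank at most $J$. Its $J$-th eigenvalue is therefore at least $\lambda_{2J}$. So $\|f-\hat f\|_2^2$ stochastically dominates $\lambda_{2J}\chi_J^2$, and the radius is $\gtrsim J^{-b/2}$. By Proposition D.1, both the radius and $\|\hat f-f_0\|_2$ are $O_P(J^{-b/2})$.

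(ii) For large $n$, the grid contains $J^*\in(cJ_0/2,cJ_0]$ together with some $t\in[t_{J^*}/2,t_{J^*}]$. By Theorem 4.2(ii), this run has $\gamma\ge1/16$ with probability tending to one. The failure probabilities in Theorem 4.2(i), summed over all runs with $J\ge J^*$, total
$$O\Big(\sum_{\text{dyadic }J\ge J^*}J^{-(b-a)/3}\log J\Big)\to0.$$
So, with probability tending to one, the selected run has $J\ge J^*$ and is $1/17$-strong. It is independent of $\mathcal D_2$, so Proposition D.1 and the argument for (i) apply. ∎

## E Deferred Proofs: Lower Bounds

### E.1 The Hard Instances

We hide $f_0$ at the end of a chain of subspaces. Each layer of the chain is visible through a separate part of the instrument, which only the oracle can decode.

**Treatment.** Let $x=(x_1,x_2,\dots)$ consist of independent uniform signs, viewed as a point of the Cantor set. Let the $\varphi_i$ be the Walsh functions $\prod_{j\in S}x_j$, ordered by their *level* $\max S$, with the constant at level 0. Let $\lambda_i=i^{-(b+1)}$. Assumption 2.2(i)–(ii) holds for every $a>1$.

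Take $J=2^m=q^R$, with $q$ a power of two. Cut $x_{1:m}$ into blocks $\omega_1,\dots,\omega_R\in[q]$. For sign patterns $v_1,\dots,v_R:[q]\to\{\pm1\}$, define
$$\varepsilon_r=x_{m+1}v_1(\omega_1)\cdots v_r(\omega_r),\qquad U_r=\{\varepsilon_r\,g(\omega_{r+1},\dots,\omega_R):g\text{ arbitrary}\}.$$
Then $U_0$ is level $m+1$, spanned by the $\varphi_i$ with $J<i\le2J$. Also $U_0\supset\dots\supset U_R=\operatorname{span}\{\varepsilon_R\}$. Put $U_{R+1}=\{0\}$, and let $D_r$ be the projection onto $U_r\ominus U_{r+1}$.

**Instrument.** A channel is chosen independently of $x$, and $z$ reports the channel and its output. The channel probabilities are proportional to the weights below, whose sum is $\asymp1$.

*Open channels.* For $0\le l\le m$, a channel of weight $2^{-2pl}$ outputs $x_{1:l}$. For $l\ge m+2$, two channels of weight $2^{-2pl}$ output $(x_{1:m},x_{m+2:l})$ and $(x_{1:m},x_{m+2:l-1},x_{m+1}x_l)$, respectively.

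*Locked channels.* Each $r=0,\dots,R$ has weight $J^{-2p}$, and hence probability $\pi\asymp J^{-2p}$. It first produces a pair $(o,s)$.

- For $r<R$, toss a fair coin. On heads, $o=(\omega_{r+1},\dots,\omega_R)$ and $s=\varepsilon_{r+1}$. On tails, replace $\omega_{r+1}$ in $o$ by a fresh uniform symbol, and set $s=-\varepsilon_{r+1}$.
- For $r=R$, $o$ is empty, and $s$ is a sign that equals $\varepsilon_R$ with probability $3/4$.

The output is $(o,\zeta,sK_r(\zeta))$. Here the *tag* $\zeta$ is independent and uniform on a finite set, and the *key* $K_r$ maps that set to $\{\pm1\}$. We take the set so large that all observed tags are distinct with probability at least $0.9$.

**The operator.** Fix $v$ and the keys. On an open channel of index $l$, conditional expectation is the projection onto a set of Walsh functions of level at most $l$, none of level $m+1$. Every Walsh function of level $l\ne m+1$ is retained by some channel of index $l$. So the open channels contribute $\asymp\sum_{i\notin(J,2J]}i^{-2p}f_i^2$ to $\|Ef\|_2^2$.

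On a locked channel, $z$ determines $(o,s)$, and $s$ is uniform and independent of $(x_{1:m},o)$. Levels above $m+1$ have conditional mean zero. Levels up to $m$ give $\mathbb E(P_Jf\mid o)$, which does not involve $v$.

It remains to treat level $m+1$. For $r<R$, write that part of $f$ as $\varepsilon_{r+1}g(\omega)$, and put $g_r=\mathbb E(g\mid\omega_{r+1:R})$. The coin is independent of $(o,s)$, so the conditional mean is $\frac s2(g_r-g_{r+1})(o)$. On the other hand, $D_rf=\varepsilon_{r+1}(g_r-g_{r+1})$. For $r=R$, the conditional mean is $\frac s2\langle f,\varepsilon_R\rangle$. Therefore
$$E=E^\circ+\sum_{r=0}^RE_r,\qquad\|E_rf\|_2^2=\frac\pi4\|D_rf\|_2^2,\tag{15}$$
with mutually orthogonal ranges. The operator $E^\circ$ involves neither $v$ nor the keys. The operator $E_r$ involves only $K_r$ and $v_1,\dots,v_{(r+1)\wedge R}$. The locked part of $E^\circ f$ has squared norm at most $(R+1)\pi\|P_Jf\|_2^2\lesssim\|f\|_{[-2p]}^2$. Altogether $\|Ef\|_2\asymp\|f\|_{[-2p]}$, so the link is tight.

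**Outcome.** Let $\alpha=(2J)^{-b/2}$ and $f_0=\vartheta\alpha\varepsilon_R$, where $\vartheta=\pm1$. This satisfies Assumption 2.2(iii). Given all other variables, let $y\in\{\pm1\}$ have mean $\frac23\vartheta\alpha(s-\varepsilon_R/2)$ on locked channel $R$, and mean zero elsewhere. On channel $R$,
$$\mathbb E(y\mid z)=\vartheta\alpha s/2=Ef_0,\qquad\mathbb E(y\mid x)=0.$$
On the other channels $Ef_0=0$. So (1) holds.

**What the procedure can learn.** Draw $\vartheta$, $v$ and the keys independently and uniformly. Condition on the tags being distinct. Let $\mathcal F_r$ be generated by the data, the procedure's own randomness, $v_1,\dots,v_r$ and $K_0,\dots,K_{r-1}$. We claim that
$$(\vartheta,v_{r+1},\dots,v_R)\text{ is independent of }\mathcal F_r,\qquad0\le r\le R.\tag{16}$$
Indeed, on locked channels $r,\dots,R$ each reported sign is multiplied by its own undisclosed key bit, so it is independent noise. The joint law of $(x,y,\text{channel},o)$ does not involve $(\vartheta,v)$. The signs on the remaining locked channels involve only $v_1,\dots,v_r$.

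The two candidates for $f_0$ are $2\alpha$ apart. By (16), any $\mathcal F_R$-measurable estimator has error at least $\alpha$ with probability at least $1/2$.

### E.2 Proof of Theorem 5.3

Write $J'=(\tau/\xi^2)^{1/(\bar b+1+\rho)}$ and $J''=\xi^{-2/(a+2p+\rho)}$. It suffices to prove the bounds separately for $n^{1/(\bar b+1)}$ and for $\min\{J',J''\}$.

**The sampling term.** Fix any one of the above laws of $(x,z)$, and take the exact oracle $f\mapsto Ef$. Let $j=\lceil n^{1/(\bar b+1)}\rceil$ and $f_0=cj^{-(b+1)/2}\sum_{j<i\le2j}\pm\varphi_i$, so that $\|f_0\|_\infty\le c$. Let $y\in\{\pm1\}$ have mean $Ef_0(z)$ given $(x,z)$. The oracle does not depend on the signs. Flipping one sign changes the law of the data by $O(nc^2j^{-(\bar b+1)})=O(c^2)$ in Kullback–Leibler divergence.

For small $c$, Assouad's lemma shows that any estimator misses at least $0.45j$ signs in expectation. It therefore misses at least $j/10$ signs with probability above $1/3$, and its error is then $\gtrsim j^{-b/2}$.

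**Part (i).** Put $\rho=0$. Use the construction with $R=1$, with $J$ the least power of two above $C\min\{J',J''\}$, and let $\mathsf{Reg}(f)=(E-E_1)f$. The error is $\frac{\sqrt\pi}2|\langle f,\varepsilon_1\rangle|$. Under $\Pi$ it is the absolute value of a centered Gaussian with variance $O(J^{-(\bar b+1)})$. It is also $O(J^{-(a+2p)/2})$ whenever $\|f\|_{[a]}\le B_0$.

For large $C$, the oracle is thus $(\xi/2,\tau+1)$-reliable. When $\tau=1$ we have $J'\le J''$, and its mean squared error is at most $\xi^2/4$. All its answers are $\mathcal F_1$-measurable. So the error of $\hat f$ is at least $\alpha$ with probability at least $0.9/2$, on average over the instances, and hence for one of them.

To obtain an oracle that sees only labels, let $\{e_k\}$ be an $\mathcal F_1$-measurable orthonormal basis of $(E-E_1)\operatorname{span}\{\varphi_1,\dots,\varphi_d\}$. Return
$$\sum_ke_k\cdot n_1^{-1}\sum_ie_k(\tilde z_i)f(\tilde x_i).$$
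By the orthogonality in (15), its mean squared distance from $(E-E_1)f$ under $\Pi$ is $O(d^{-b}+d/n_1)$. For large $d$ and $n_1$ it is therefore $(\xi,\tau)$-reliable, with mean squared error at most $\xi^2$ if $\tau=1$. The same argument applies to it. The exact oracle in the sampling term can be replaced in the same way.

**Part (ii).** Put $\rho=1/R$, and let $J$ be the least power of $2^R$ above $C\log(2Q)\min\{J',J''\}$. Define
$$V=\min\big\{(2J+3\tau)J^{-(b+1)},\ B_0^2J^{-a}\big\},$$
$$\mathsf{Reg}(f)=E^\circ f+\sum_{r=0}^RE_rf\cdot\mathbf 1\Big\{\|E_rf\|_2^2>\frac{\xi^2}{R+1},\ \|P_{U_0}f\|_2^2\le V\Big\}.$$
The error is at most $\xi$ whenever $\|P_{U_0}f\|_2^2\le V$. By (T2), this oracle is $(\xi,\tau)$-reliable.

The assumption $\tau\gtrsim\xi^{-2/\bar b}$ gives $J'\lesssim\tau$. Since $q=J^\rho$, our choice of $J$ then yields
$$\frac{\pi V}q\lesssim\min\big\{J^{-(\bar b+\rho)}+\tau J^{-(\bar b+1+\rho)},\ J^{-(a+2p+\rho)}\big\}\lesssim\frac{\xi^2}{C\log(2Q)}.\tag{17}$$

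Consider a *censored run*, in which the answers of round $k$ omit all terms with $r\ge k$. By induction, its round-$k$ queries are $\mathcal F_{k-1}$-measurable and its output is $\mathcal F_R$-measurable.

Take a round-$k$ query $f$ of this run. If $\|P_{U_0}f\|_2^2>V$, censoring has no effect. Otherwise write $P_{U_{k-1}}f=\varepsilon_{k-1}g(\omega_k,\dots,\omega_R)$, where $g$ is $\mathcal F_{k-1}$-measurable. Then
$$\|P_{U_k}f\|_2=\Big\|\frac1q\sum_{\omega\in[q]}v_k(\omega)g(\omega,\cdot)\Big\|_2,\qquad\sum_\omega\|g(\omega,\cdot)/q\|_2^2\le V/q.$$
By (15), censoring changes the answer only if $\|P_{U_k}f\|_2^2>4\xi^2/((R+1)\pi)$. By (16), (T5) and (17), this has probability at most
$$2\exp\Big(-\frac{2\xi^2q}{(R+1)\pi V}\Big)\le\frac1{10RQ}$$
for large $C$.

The true and censored runs therefore coincide with probability at least $0.9$. Removing the conditioning on the tags, the true run has error at least $\alpha$ with probability at least $0.9\,(0.5-0.1)>1/3$. This holds on average over the instances, and hence for one of them. ∎
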